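# Entropy, correlation and monotonicity testing under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Chazelle proved that, under a known product distribution on $[n]^d$, monotonicity can be tested with a number of queries linear in the Shannon entropy $H$. They asked about general distributions. We show that, for fixed dimension and distance, every known distribution admits a tester with $O((1+H)(1+I)^{d-1})$ queries, where $I$ is the total correlation of the coordinates. We then show that an exponent linear in $d$ is necessary. Some explicit distributions require $H^{\lceil d/2\rceil-1-o(1)}$ queries, even for adaptive testers with two-sided error. Thus the linear entropy bound fails from dimension five on. On the Boolean cube, no polynomial in the entropy and the dimension bounds the query complexity.

*Keywords:* Property testing; Information theory; Maximal functions; Reed–Muller codes

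## 1. Introduction

A property tester reads a few values of a function $f$ and decides whether $f$ has a given property or is $\varepsilon$-far from it. Distance is measured by a probability distribution $\mathcal D$ on the domain: two functions are at distance $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. Throughout this paper the tester knows $\mathcal D$ and may query any point of the domain. The property is monotonicity on the grid $[n]^d$, ordered coordinatewise.

Ailon and Chazelle [1] proposed that the cost of testing should be governed by the effective size of the domain, as measured by the entropy $H$ of $\mathcal D$. Their motivating example was the uniform distribution on a subset. They proved a bound of $O(2^dH/\varepsilon)$ for product distributions and left general distributions open. Their theorem covers the motivating example only when the subset is a subgrid.

Chakrabarty, Dixit, Jha and Seshadhri [6] later removed the factor $2^d$ and essentially settled the product case. Beyond that case, the distribution-free tester of Halevy and Kushilevitz [15] makes $O(2^d\log^d n/\varepsilon)$ queries, and Chandramouleeswaran, Newman, Pelleg and Varma [8] test functions on a known subset with $\log^{O(d)}n$ queries. To our knowledge, the best published lower bound for adaptive testers under any known distribution on $[n]^d$, at constant distance, is $\Omega(d\log n)$ [6,7,13]. Larger lower bounds either hide the distribution from the tester [15] or concern non-adaptive testers on general posets [14,17]. These results leave open the possibility that $O_d(H)$ queries always suffice.

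Our answer involves a second quantity from information theory. If $\mathcal D_1,\dots,\mathcal D_d$ are the marginals of $\mathcal D$, its *total correlation* is

$$I=\sum_{i=1}^d H(\mathcal D_i)-H .$$

We have $0\le I\le(d-1)H$, and $I=0$ exactly for product distributions.

**Theorem 1.** *For every known distribution on $[n]^d$ there is a non-adaptive $\varepsilon$-tester for monotonicity, with one-sided error, that makes $O((1+H/\varepsilon)\,T)$ queries, where*

$$T=2^{O(d)}\,\varepsilon^{-1}(1+I/\varepsilon)^{d-1}.$$

*For Boolean functions, $O(T\log^2T)$ queries suffice.*

For fixed $d$ and $\varepsilon$, this interpolates between the bounds of [1] and [15]. For example, the uniform distribution on a subset of density $\alpha$ has $I\le\log(1/\alpha)$. It therefore costs at most a polylogarithmic factor in $1/\alpha$ more than the full grid, whereas the obvious change of measure costs a factor $1/\alpha$.

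Our main result is that the price of correlation cannot be avoided.

**Theorem 2.** *Fix $d\ge4$. For every large $n$ there is an explicit set $V\subseteq[n]^d$ of at most $n$ points such that, under the uniform distribution on $V$, every $\frac18$-tester for monotonicity makes at least*

$$(\log n)^{\lceil d/2\rceil-1-o(1)}$$

*queries, even if it is adaptive and has two-sided error. For Boolean functions the same holds with $\lfloor d/2\rfloor$ in place of $\lceil d/2\rceil$.*

Here $H\le\log n$ and $I\le(d-1)\log n$, so the bounds also hold with $H$ or $I$ in place of $\log n$. Together, the theorems show that the worst-case query complexity at entropy $H$ is $H^{\Theta(d)}$. For Boolean functions at total correlation $I$ it is $I^{\Theta(d)}$. The constant in these exponents is determined only up to a factor of about two. When the dimension grows, even a polynomial bound fails.

**Theorem 3.** *For every large $d$ there is an explicit set $V\subseteq\{0,1\}^d$ such that, under the uniform distribution on $V$, every $\frac18$-tester for monotonicity of Boolean functions makes at least $2^{2^{\Omega((\log d)^{1/3})}}$ queries.*

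This exceeds every quasipolynomial in $d$, although $H\le d$.

The proof of Theorem 1 starts from the path argument in Lemma 13 of [1]. The operators used there are level sets of maximal functions. The Fefferman–Stein inequality [12] lets us apply them with weights, and iterating it as in [16] costs a power of $1+I$.

The lower bounds hide a matching of violated pairs, as in [14,17]. To defeat adaptive testers, we hide the matching in the covariance of a Gaussian field on the "short code" graph of Barak et al. [3]. As in their work, the geometry of this graph is controlled by the Reed–Muller testing theorem of Bhattacharyya et al. [5]. We then realize a cover of the graph by points and axis-parallel boxes. That step is related to Chazelle's configurations for range searching [9], and it borrows from Faure's sequences [11] the use of orders of vanishing of polynomials.

Section 2 contains definitions, and Section 3 proves Theorem 1. Section 4 gives the lower bound on an abstract poset. Sections 5 and 6 transfer it to the grid and the cube, proving Theorems 2 and 3. Two technical lemmas are proved in Sections 7 and 8, and Section 9 lists open problems.

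## 2. Preliminaries

Logarithms are to base 2. We write $\pi=\mathcal D_1\times\dots\times\mathcal D_d$, so that $I=\mathbf E_{\mathcal D}\log(\mathcal D/\pi)$. The point obtained from $x$ by setting its $i$th coordinate to $a$ is $x^{i\to a}$.

**Definition 4.** A pair $x\le y$ is *violating* if $f(x)>f(y)$. It is *axis-parallel* if $x$ and $y$ differ in one coordinate. The function $f$ is *$\varepsilon$-far* from monotone if its distance to every monotone function is at least $\varepsilon$.

A monotone function on a subset of a finite poset extends to the whole poset. Hence the distance to monotonicity is the least probability of a set that meets every violating pair [14].

**Definition 5.** An *$\varepsilon$-tester* accepts monotone functions and rejects $\varepsilon$-far functions, each with probability at least $2/3$. It has *one-sided error* if it always accepts monotone functions. It is *non-adaptive* if its queries do not depend on earlier answers. Only queries are counted.

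Let $\Gamma=A_1\times\dots\times A_d$ be a subgrid on which $\pi$ is positive. For $B\subseteq\Gamma$ we write $\int_Bw=\sum_{x\in B}w(x)\pi(x)$, and we omit $B$ when $B=\Gamma$.

**Definition 6.** For a function $w\ge0$ on $\Gamma$, its *maximal function* in direction $i$ is

$$M_iw(x)=\max_{J\ni x_i}\ \frac1{\mathcal D_i(J)}\sum_{a\in J}\mathcal D_i(a)\,w(x^{i\to a}),$$

where $J$ ranges over the intervals of $A_i$.

Note that $w\le M_iw\le\max w$. We include the short proof of the following inequality from [12].

**Lemma 7.** *For all functions $u,w\ge0$ and all $\theta>0$,*

$$\int_{\{M_iu\ge\theta\}}w\ \le\ \frac2\theta\int u\,M_iw .$$

**Proof.** On a line in direction $i$, the set $\{M_iu\ge\theta\}$ is the union of the intervals on which $u$ has average at least $\theta$. A minimal subfamily with the same union covers each point at most twice. Let $J$ belong to this subfamily, and let $\bar w$ be the average of $w$ on $J$. Then

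$$\int_Jw=\pi(J)\,\bar w\le\frac1\theta\int_Ju\,\bar w\le\frac1\theta\int_Ju\,M_iw .$$

Sum over all such $J$ and all lines. □

## 3. A property tester for $([n]^d,\mathcal D)$

We first discard atypical points. Put $h=1+4H/\varepsilon$ and $\ell=2+4I/\varepsilon$, and let

$$\Theta=\{x:\ 2^{-h}\le\mathcal D(x)\le2^\ell\pi(x)\}.$$

By Markov's inequality, the left inequality fails with probability at most $\varepsilon/4$. For the right inequality, write $\varphi=\mathcal D/\pi$ and note that

$$I=\mathbf E_\pi[\varphi\log\varphi-(\varphi-1)\log e].$$

The expression in brackets is nonnegative, and it is at least $(\ell-\log e)\varphi$ where $\varphi>2^\ell$. So the right inequality also fails with probability at most $\varepsilon/4$. Thus $\mathcal D(\Theta)\ge1-\varepsilon/2$.

Let $A_i=\{a:\mathcal D_i(a)\ge2^{-h}\}$. Then $|A_i|\le2^h$, and $\Theta$ lies in $\Gamma=A_1\times\dots\times A_d$. On $\Gamma$ define

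$$w_0=\varphi\,\mathbf 1_\Theta,\qquad w_i=M_iw_{i-1}\quad(1\le i<d),\qquad W(B)=\int_Bw_{d-1}.$$

The next lemma is a dimension reduction that is valid for every distribution.

**Lemma 8.** *We have $W(\Gamma)\le(1+2\ell)^{d-1}$. If $f$ is $\varepsilon$-far from monotone and $B\subseteq\Gamma$ meets every axis-parallel violating pair in $\Gamma$, then $W(B)\ge\varepsilon/(2\cdot4^{d-1})$.*

**Proof.** All the $w_i$ are bounded by $2^\ell$. Lemma 7 with constant weight gives

$$\int w_i\le1+\int_1^{2^\ell}\pi(\{M_iw_{i-1}\ge\theta\})\,d\theta\le1+2\ell\int w_{i-1}.$$

Since $\int w_0\le1$, the first assertion follows.

For the second, set $B_{d-1}=B$ and $B_{i-1}=\{M_i\mathbf 1_{B_i}\ge1/2\}$ for $i=d-1,\dots,1$. Then $B_i\subseteq B_{i-1}$, and Lemma 7 gives $\int_{B_{i-1}}w_{i-1}\le4\int_{B_i}w_i$. Hence

$$\mathcal D(\Theta\cap B_0)\le4^{d-1}W(B).$$

We show by downward induction on $i$ that $f(x)\le f(y)$ whenever $x\le y$ lie in $\Gamma\setminus B_i$ and agree in their first $i$ coordinates. For $i=d-1$ this follows from the assumption on $B$.

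Now let $x\le y$ lie outside $B_{i-1}$ and agree in their first $i-1$ coordinates. The values $a\in A_i\cap[x_i,y_i]$ with $x^{i\to a}\in B_i$ carry less than half the $\mathcal D_i$-weight of this interval. The same is true for $y$. So for some $a$ in the interval, both $x^{i\to a}$ and $y^{i\to a}$ lie outside $B_i$. Then

$$f(x)\le f(x^{i\to a})\le f(y^{i\to a})\le f(y).$$

The outer inequalities hold because all four points avoid $B$. The middle one is the induction hypothesis.

Thus $f$ is monotone on $\Theta\setminus B_0$, and so $\varepsilon\le\varepsilon/2+4^{d-1}W(B)$. □

The tester applies the binary search test of [10] at points drawn from $W$. Fix a balanced binary search tree on each $A_i$.

**correlated-monotonicity-test** $(f,\mathcal D,\varepsilon)$

```
1  repeat ⌈4 (4+8ℓ)^(d−1) / ε⌉ times
2      choose z ∈ Γ with probability W({z}) / W(Γ)
3      for each i ∈ [d] and each ancestor a of z_i in the tree on A_i
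4          if z and z^(i→a) form a violating pair, output REJECT
5  output ACCEPT
```

Monotone functions are always accepted, and an iteration makes at most $1+dh$ queries. Suppose $f$ is $\varepsilon$-far, and let $B$ be the set of points $z$ that cause rejection. Given a violating pair in direction $i$, consider the point of its line at the lowest common ancestor of the two $i$th coordinates. It lies between the two endpoints and is in violation with one of them. So $B$ meets every axis-parallel violating pair in $\Gamma$. By Lemma 8, the tester rejects with probability at least $1-e^{-2}$. This proves the first part of Theorem 1.

Now let $f$ be Boolean and $\varepsilon$-far. Choose $z$ as in line 2 and take the line of $\Gamma$ through $z$ in a random direction. Let $\delta$ be the distance of $f$ to monotonicity on this line, under $W$ conditioned on the line. Applying Lemma 8 to the union of optimal repair sets of all lines gives

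$$\mathbf E\,\delta\ge\delta_0:=\frac{\varepsilon}{2d(4+8\ell)^{d-1}}.$$

On a line with $\delta>0$, let $c$ be the first position at which the ones of $f$ have accumulated weight at least $\delta/2$. Comparing $f$ with the threshold function at $c$ shows that the zeros after $c$ have weight at least $\delta/2$. So $O(1/\delta)$ samples from the line reveal a violation with probability $0.9$.

We finish by the standard work-investment argument (see [4]). Put $L=\lceil\log(2/\delta_0)\rceil$. Since $\mathbf E\,\delta\le2^{-L}+\sum_{j=1}^L2^{1-j}\Pr[\delta\ge2^{-j}]$, some $j\in[L]$ has $\Pr[\delta\ge2^{-j}]\ge2^j\delta_0/(4L)$. For each $j\in[L]$, sample $O(L/(2^j\delta_0))$ lines and $O(2^j)$ points on each. This finds a violation with probability at least $2/3$ using $O(L^2/\delta_0)$ queries. Theorem 1 follows. □

## 4. A lower bound for covers of the short code graph

Let $b$ be a large integer. Asymptotic notation refers to $b\to\infty$. Set

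$$m=b^2,\qquad S=\mathbb F_2^m,\qquad\Delta=2^m,\qquad r=\lceil6\log m\rceil,\qquad\rho=r^2,\qquad\lambda=m^{-2}.$$

Let $\mathcal P$ be the space of functions $S\to\mathbb F_2$ of degree at most $\rho$, and let $G$ be the space of linear functionals on $\mathcal P$. For $s\in S$, let $e_s\in G$ be evaluation at $s$. For $A\subseteq S$, put $e_A=\sum_{s\in A}e_s$. The $e_s$ span $G$, and we write

$$|z|=\min\{|A|:\ e_A=z\}.$$

We use a standard fact about Reed–Muller codes. For $j<m$, the orthogonal complement of the functions of degree at most $j$ consists of the functions of degree at most $m-j-1$, and its minimum distance is $2^{j+1}$. In particular,

$$\text{evaluations at any $2^j$ points are linearly independent on the functions of degree at most $j$.}\tag{1}$$

**Definition 9.** A *cover* is a simple bipartite graph on $V=X\cup Y$, with edges labelled by $S$, together with a map $\Phi:V\to G$. Every vertex has exactly one edge of each label, and every edge $xy$ of label $s$ satisfies $\Phi(x)+\Phi(y)=e_s$.

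We write $x^s$ for the neighbor of $x\in X$ along label $s$. We regard $V$ as the poset whose only strict relations are $x<x^s$.

**Lemma 10.** *On any cover with at most $2^{\Delta^2}$ vertices, under the uniform distribution, every $\frac18$-tester for Boolean functions makes $\Omega(\Delta/m^4)$ queries.*

Call $K:G\to\mathbb R$ a *kernel* if $K(0)=1$ and the matrix $(K(z+z'))_{z,z'\in G}$ is positive semidefinite. We need a kernel under which adjacent values nearly agree, and variants of it that reverse the sign along a single label. The following lemma is proved in Section 7.

**Lemma 11.** *There are kernels $K$ and $K_s$, for $s\in S$, such that:*

- *(a) $K_s(e_s)=-e^{-\lambda}$, and $K_s(e_t)=e^{-\lambda}(1-2^{1-r})$ for $t\ne s$;*
- *(b) $K_s(e_A)=K(e_A)$ whenever $|A|\le m^4$ and $s\notin A$;*
- *(c) $|K(z)|$ and $|K_s(z)|$ are at most $e^{-m^2/2}$ whenever $|z|>m^4$.*

**Proof of Lemma 10.** Given a kernel, let $\gamma$ be the centered Gaussian field on $G$ whose covariance matrix it defines. For $y\in Y$, put

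$$g(y)=\gamma(\Phi(y))+\xi_y,$$

where the $\xi_y$ are centered Gaussians of variance $\lambda$, independent of each other and of $\gamma$. We write $\mathbf P$ for probabilities under $K$ and $\mathbf P_s$ for probabilities under $K_s$.

From $g$ define Boolean functions $f$ and $f_s$ on $V$ by

$$f(y)=f_s(y)=\mathbf 1[g(y)>0],\qquad f(x)=\min_{t\in S}f(x^t),\qquad f_s(x)=\min_{t\ne s}f(x^t).$$

The function $f$ is always monotone.

**Claim 12.** *Under $\mathbf P_s$, the function $f_s$ is $\frac18$-far from monotone with probability at least $1/3-o(1)$.*

Fix $x\in X$ and put $\tau=m^{-1/4}$. By Lemma 11(a), each of the variables

$$g(x^s)+\gamma(\Phi(x))\qquad\text{and}\qquad g(x^t)-\gamma(\Phi(x))\quad(t\ne s)$$

has variance at most $4\lambda$. All of them are smaller than $\tau$ in absolute value, except with probability $2\Delta\exp(-m^{3/2}/8)=o(1)$. Also, $\gamma(\Phi(x))\ge\tau$ with probability $1/2-o(1)$. When both events occur, $f_s(x)=1$ and $f_s(x^s)=0$.

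The expected fraction of violated edges among those of label $s$ is therefore at least $1/2-o(1)$. So this fraction is at least $1/4$ with probability at least $1/3-o(1)$. These edges form a perfect matching, which proves Claim 12.

Say that $Q\subseteq V$ *touches* the label $s$ if there are $u,v\in Q$ and $A\subseteq S$ with

$$\Phi(u)+\Phi(v)=e_A,\qquad|A|\le m^4+2,\qquad s\in A .$$

Although $Q$ has quadratically many pairs, it touches few labels.

**Claim 13.** *A set of at most $q\le\Delta$ vertices touches at most $2q(m^4+2)$ labels.*

Join distinct $u,v\in Q$ if $\Phi(u)+\Phi(v)=e_{A}$ for some set $A=A_{uv}$ of size at most $m^4+2$. By (1), this set is unique, and pairs with $u=v$ touch nothing. As in the greedy spanner construction [2], take a maximal subgraph with no cycle of length at most $2m$.

This subgraph has at most $2q$ edges. Otherwise it would contain a subgraph of minimum degree three. The non-backtracking walks of length $m$ from one of its vertices would then have at least $3\cdot2^{m-1}>q$ distinct endpoints.

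Every omitted edge $uv$ closes a cycle of length at most $2m$ with retained edges. The vectors $e_A$ around this cycle sum to zero, and their sets $A$ have total size at most $2m(m^4+2)\le2^\rho$. By (1), each label occurs in an even number of these sets. Thus every label of $A_{uv}$ occurs on a retained edge. This proves Claim 13.

Fix a deterministic decision tree of depth $q\le\Delta$. A leaf $\sigma$ specifies a set $Q_\sigma$ of queries and their answers. Let $\mathcal E$ be the event that $|g(y)|\le\Delta^2$ for all $y\in Y$. Since $|Y|\le2^{\Delta^2}$, a union bound gives $\mathbf P(\mathcal E)=1-o(1)$.

**Claim 14.** *If $Q_\sigma$ does not touch $s$, then, uniformly in $\sigma$ and $s$,*

$$\mathbf P_s[f_s\text{ reaches }\sigma]\ge(1-o(1))\,\mathbf P[f_s\text{ reaches }\sigma\text{ and }\mathcal E\text{ holds}].$$

Whether $f_s$ reaches $\sigma$ depends only on the values of $g$ on

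$$Q^+=(Q_\sigma\cap Y)\cup\{x^t:\ x\in Q_\sigma\cap X,\ t\ne s\}.$$

This set has at most $\Delta^2$ elements. For $y,y'\in Q^+$, the vector $z=\Phi(y)+\Phi(y')$ equals $\Phi(u)+\Phi(v)+e_B$ for some $u,v\in Q_\sigma$ and some $B$ with $|B|\le2$ and $s\notin B$.

If $z=e_A$ with $|A|\le m^4$, then $s\notin A$, since otherwise the symmetric difference of $A$ and $B$ would show that $s$ is touched. In this case $K_s(z)=K(z)$ by Lemma 11(b). If $|z|>m^4$, then Lemma 11(c) applies. Hence the two covariance matrices $\Sigma$ and $\Sigma_s$ of $g|_{Q^+}$ satisfy

$$\|\Sigma-\Sigma_s\|\le\zeta:=2\Delta^2e^{-m^2/2}$$

in operator norm.

Because of the noise $\xi$, all eigenvalues of both matrices are at least $\lambda$. Therefore

$$\|\Sigma^{-1}-\Sigma_s^{-1}\|\le\zeta/\lambda^2,\qquad|\ln\det\Sigma-\ln\det\Sigma_s|\le\Delta^2\zeta/\lambda .$$

At any vector whose entries are at most $\Delta^2$ in absolute value, the natural logarithms of the two Gaussian densities differ by at most $\Delta^6\zeta/\lambda^2=o(1)$. Integrating over such vectors for which $f_s$ reaches $\sigma$ proves Claim 14.

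Let $Q$ be the random set queried by the tree on input $f$. Summing Claim 14 over the accepting leaves that do not touch $s$, we get

$$\mathbf P_s[f_s\text{ accepted}]\ge(1-o(1))\,\mathbf P[f\text{ accepted},\ \mathcal E,\ Q\text{ does not touch }s,\ f_s=f\text{ on }Q].$$

Now $f_s(x)\ne f(x)$ only if $s$ is the unique label with $f(x^s)=0$. For each $g$, the last condition thus fails for at most $q$ labels. Averaging over a uniform $s$ and using Claim 13 gives

$$\mathbf E_s\,\mathbf P_s[f_s\text{ accepted}]\ge\mathbf P[f\text{ accepted}]-\frac{q(2m^4+5)}\Delta-o(1).\tag{2}$$

By averaging, (2) also holds for randomized algorithms. Repeat a given tester a constant number of times so that its error is at most $1/10$. It then accepts $f$ with probability at least $0.9$. By Claim 12, the left side of (2) is at most $0.7+o(1)$. Hence $q=\Omega(\Delta/m^4)$. □

## 5. A lower bound for $([n]^d,\mathcal D)$

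We now place a cover in a grid of fixed dimension. The cover must have small entropy compared with $\Delta$, and queries outside it must be of no help.

For a linear space $C$ of $\mathbb F_2$-valued functions, write $C_t=\{\psi\in C:\psi(t)=0\}$. A *chain* is a family of subspaces totally ordered by inclusion. The next lemma is proved in Section 8.

**Lemma 15.** *Fix $k\ge2$. There is a space $C\supseteq\mathcal P$ of functions on $S$, of dimension at most $\Delta^{1/(k-1)+o(1)}$, and there are $k$ chains of subspaces of $C$, such that for every $t\in S$*

$$C_t=C_{t,1}+\dots+C_{t,k}$$

*with $C_{t,i}$ in the $i$th chain.*

Any space $C\supseteq\mathcal P$ of functions on $S$ defines a labelled graph, as follows.

- $X$ consists of the linear maps $x:C\to G$ such that $x(1)=e_a$ for some $a\in S$. Here $1$ is the constant function, and $a$ is unique.
- $Y$ consists of the pairs $y=(t,\eta)$, where $t\in S$ and $\eta:C_t\to G$ is linear.
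- $x$ is adjacent to $(t,\eta)$ if $x$ agrees with $\eta$ on $C_t$. This edge has label $a+t$.

**Lemma 16.** *This graph is a cover. It has no 4-cycle and has at most $N=|G|^{\dim C}$ vertices.*

**Proof.** Each $x$ has one neighbor for each $t$. Since $C=C_t\oplus\langle1\rangle$, each $y$ has one neighbor for each $a$. So every vertex has one edge of each label. Moreover $|X|=|Y|=\Delta|G|^{\dim C-1}$ and $|G|\ge2\Delta$, which gives the bound on the size.

Two distinct vertices of $Y$ with a common neighbor have different first components $t\ne t'$. The hyperplanes $C_t$ and $C_{t'}$ are distinct, because $C$ contains all affine functions. They therefore span $C$, so the common neighbor is unique.

It remains to define $\Phi$. For $P\in\mathcal P$, expand

$$P(a+t)=\sum_\mu P_\mu(a)\,\mu(t),$$

where $\mu$ ranges over the multilinear monomials of degree at most $\rho$. Each $P_\mu\in\mathcal P$ depends linearly on $P$. The function $\mu+\mu(t)1$ lies in $C_t$, so we may set

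$$\Phi(x)(P)=\sum_\mu x(\mu)(P_\mu),\qquad\Phi(t,\eta)(P)=\sum_\mu\eta\big(\mu+\mu(t)1\big)(P_\mu).$$

On an edge, $\eta(\mu+\mu(t)1)=x(\mu)+\mu(t)e_a$. The two displayed values then sum to $\sum_\mu\mu(t)P_\mu(a)=e_{a+t}(P)$, as required. □

**Lemma 17.** *Suppose a cover $V$ with no 4-cycle is mapped into a poset $Z$. Suppose distinct vertices of $X$ have incomparable images, and the image of $x\in X$ is at most that of $y\in Y$ exactly when $xy$ is an edge. Then $V$ is an induced subposet of $Z$.*

*Moreover, every Boolean $f$ on $V$ has a Boolean extension $\hat f$ to $Z$ that is monotone if $f$ is. Each value $\hat f(z)$ can be computed with at most one query to $f$.*

**Proof.** If $y\le y'$ for distinct $y,y'\in Y$, then they share $\Delta\ge2$ neighbors, giving a 4-cycle. If $y\le x$, then some neighbor of $y$ other than $x$ lies below $x$. Both are excluded, which proves the first assertion.

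Call $z\in Z$ *low* if at least two vertices $y\in Y$ satisfy $z\le y$. Since there is no 4-cycle, at most one $x\in X$ then satisfies $x\le z$. Define

$$\hat f(z)=\begin{cases}\max\{f(x):x\in X,\ x\le z\}&\text{if $z$ is low,}\\ \min\{f(y):y\in Y,\ y\ge z\}&\text{otherwise,}\end{cases}$$

with $\max\emptyset=0$ and $\min\emptyset=1$. Each case involves at most one value of $f$, and $\hat f=f$ on $V$.

Let $f$ be monotone and $z\le z'$. If both points are low, or neither is, then $\hat f(z)\le\hat f(z')$ is immediate. Otherwise $z$ is low and $z'$ is not. The inequality then holds because $x\le z\le z'\le y$ implies $f(x)\le f(y)$. □

**Proof of Theorem 2.** Take $C$ from Lemma 15 and its cover from Lemma 16. Since $\dim\mathcal P\le(m+1)^\rho=\Delta^{o(1)}$,

$$\log N=\dim\mathcal P\cdot\dim C\le\Delta^{1/(k-1)+o(1)}.\tag{3}$$

In particular, Lemma 10 applies.

*Boolean functions in dimension $2k$.* For each $i\in[k]$, choose an ordered basis of $C$ such that every member of the $i$th chain is spanned by an initial segment. Fix a total order on $G$, and sort all $N$ linear maps $C\to G$ lexicographically by their values on this basis. Let $p_i(x)\in[N]$ be the rank of $x$.

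For $y=(t,\eta)$, the maps that agree with $\eta$ on $C_{t,i}$ are those with a prescribed prefix. Their ranks form an interval $[p_i^-(y),p_i^+(y)]$. By Lemma 15, $x$ is adjacent to $y$ if and only if $p_i(x)$ lies in this interval for every $i$. So the map

$$x\mapsto\big(p_i(x),\,N+1-p_i(x)\big)_{i=1}^k,\qquad y\mapsto\big(p_i^+(y),\,N+1-p_i^-(y)\big)_{i=1}^k$$

into $[n]^{2k}$ satisfies the hypotheses of Lemma 17 for every $n\ge N$. This remains true if we append a constant coordinate.

Let $\mathcal D$ be uniform on the image of $V$. If $f$ is $\frac18$-far from monotone on $V$, then so is $\hat f$ under $\mathcal D$. A tester for the grid, run on $\hat f$, is therefore a tester for the cover. It must make $\Omega(\Delta/m^4)$ queries.

*Real-valued functions in dimension $2k-1$.* We move the last coordinate into the value of the function. Let $v'$ denote $v$ with its last coordinate deleted.

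This projection is injective on $V$. Two vertices with the same projection are comparable, so they form an edge $xy$. Since $k\ge2$, their first two coordinates agree, and so $p_1^-(y)=p_1^+(y)$. This is impossible because $y$ has more than one neighbor.

For $z\in[n]^{2k-1}$, consider the *column* $\hat f(z,1),\dots,\hat f(z,n)$. Its low points form an initial segment. At most one vertex of $X$ lies below the last low point, and at most one vertex of $Y$ lies above the first point that is not low. Hence two queries to $f$ determine the entire column.

If the column is nondecreasing, let $f'(z)$ be its number of ones. Otherwise, let $f'(z)=n$ if $z$ is the projection of a vertex of $X$, and $f'(z)=0$ if it is not.

If $f$ is monotone, then so are $\hat f$ and $f'$. If an edge $xy$ has $f(x)=1$ and $f(y)=0$, then $x'\le y'$ and

$$f'(x')\ge n-x_{2k}+1>n-y_{2k}\ge f'(y').$$

So every violating pair of $f$ projects to a violating pair of $f'$. Under the uniform distribution on the projection of $V$, the function $f'$ is thus at least as far from monotone as $f$. Again, $\Omega(\Delta/m^4)$ queries are needed.

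*Choice of parameters.* Given $n$, take the largest $b$ for which the bound in (3) is at most $\log n$. Since $(b+1)^2=(1+o(1))b^2$, we get

$$\Delta/m^4\ge(\log n)^{k-1-o(1)}.$$

Take $k=\lfloor d/2\rfloor$ for Boolean functions and $k=\lceil d/2\rceil$ for real-valued functions. □

## 6. The Boolean cube case

To prove Theorem 3, use the cover of Lemma 16 with $C=\mathcal P$. It has at most $2^{(\dim\mathcal P)^2}\le2^{\Delta^2}$ vertices.

Let $\mathcal M\subseteq\mathcal P$ be the set of conjunctions of at most $\rho$ literals. For each $t\in S$, the functions

$$s\mapsto\prod_{j\in J}(s_j+t_j),\qquad|J|\le\rho,$$

belong to $\mathcal M$ and form a basis of $\mathcal P$. Those with $J\ne\emptyset$ form a basis of $C_t$.

Index the coordinates of a cube by the triples $(\psi,\mu,\beta)$, where $\psi\in\mathcal M$, $\mu$ is a multilinear monomial of degree at most $\rho$, and $\beta\in\mathbb F_2$. Viewing points of the cube as sets, map

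$$x\mapsto\{(\psi,\mu,\beta):\ \beta=x(\psi)(\mu)\},$$

$$(t,\eta)\mapsto\{(\psi,\mu,\beta):\ \psi(t)=1,\ \text{ or }\ \psi(t)=0\text{ and }\beta=\eta(\psi)(\mu)\}.$$

The images of the vertices of $X$ are distinct sets of equal size, so they are incomparable. The image of $x$ is contained in that of $(t,\eta)$ exactly when $x$ and $\eta$ agree on $\mathcal M\cap C_t$, that is, when the two vertices are adjacent. Lemmas 17 and 10 give a lower bound of $\Omega(2^m/m^4)$.

The cube has dimension at most $2(2m+1)^{2\rho}=2^{O(\log^3m)}$. Given $d$, we may therefore take $m=2^{\Omega((\log d)^{1/3})}$ and pad with constant coordinates. □

## 7. Proof of Lemma 11

We use the following result.

**Theorem 18** ([5, Theorem 1]). *There is a constant $c>0$ such that the following holds for all $j<m$. If $\psi:\mathbb F_2^m\to\mathbb F_2$ has relative Hamming distance $\delta$ from the functions of degree at most $j$, then the sum of $\psi$ over a uniformly random affine subspace of dimension $j+1$ equals $1$ with probability at least $\min\{2^j\delta,c\}$.*

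Let $F$ be a uniformly random affine subspace of $S$ of codimension $\rho$. Its indicator $\mathbf 1_F$ lies in $\mathcal P$. Define

$$\omega(z)=2^\rho\Pr[z(\mathbf 1_F)=1].$$

Then $\omega(e_t)=1$ for all $t$.

If $z=e_A$, then $z(\mathbf 1_F)$ is the sum of $\mathbf 1_A$ over $F$. By Reed–Muller duality, $|z|$ is the absolute Hamming distance from $\mathbf 1_A$ to the functions of degree at most $m-\rho-1$. Theorem 18 therefore gives $\omega(z)\ge\min\{|z|/2,\ c2^\rho\}$. For large $m$, this is at least $m^4/2$ whenever $|z|>m^4$.

Let $P$ be the sum of a Poisson number, with mean $\lambda2^{\rho-1}$, of independent copies of $\mathbf 1_F$. Then

$$\mathbf E(-1)^{z(P)}=e^{-\lambda\omega(z)}.$$

Independently of $P$, let $R=R_1\cdots R_r$, where the $R_j$ are independent uniformly random functions of degree at most $r$. Since $\rho=r^2$, we have $R\in\mathcal P$. Put

$$K(z)=\mathbf E(-1)^{z(P+R)},\qquad K_s(z)=\mathbf E\big[(-1)^{z(P+R)}\ \big|\ R(s)=1\big].$$

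These are averages of characters of $G$, so they are kernels. Both are bounded in absolute value by $e^{-\lambda\omega(z)}$, which gives (c).

Suppose $|A|\le m^4$ and $s\notin A$. Then $|A|+1\le2^r$. By (1), the values of $R$ on $A\cup\{s\}$ are independent, and each equals $1$ with probability $2^{-r}$. Conditioning on $R(s)=1$ thus leaves the law of $e_A(R)$ unchanged. This gives (b).

Taking $A=\{t\}$ gives the second part of (a). The first part holds because $e_s(R)=1$ under the conditioning. □

## 8. Proof of Lemma 15

Let $u=\lceil(k-1)2^{b/(k-1)}\rceil$. There are $\binom{u+k-1}{k-1}\ge2^b$ vectors of $k$ nonnegative integers with sum $u$. Let $U$ be a set of $2^b$ of them.

For $t=(t^1,\dots,t^j)\in U^j$ and $i\in[k]$, call $(t^1_i,\dots,t^j_i)$ the $i$th *key* of $t$. Write $t'\succeq_it$ if the $i$th key of $t'$ is lexicographically at least that of $t$. For a space $C$ of functions $U^j\to\mathbb F_2$, let

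$$C_{t,i}=\{\psi\in C:\ \psi(t')=0\text{ for all }t'\succeq_it\}\subseteq C_t .$$

For fixed $i$, these subspaces form a chain. Say that $C$ *splits* if it contains the constants and $C_t=\sum_iC_{t,i}$ for all $t$.

Call a space $B$ of functions on $U$ a *block* if it splits and has the following further property:

$$\text{for all $a\in U$ and $i\in[k]$, some $\beta\in B$ has $\beta(a)=1$ and $\beta(a')=0$ whenever $a'_i>a_i$.}\tag{4}$$

We use two blocks.

*The full block.* Let $\mathcal F$ be the space of all functions on $U$. If $a'\ne a$, then $a'_i<a_i$ for some $i$, because the two vectors have the same sum. The indicator of $a'$ then lies in $\mathcal F_{a,i}$. So $\mathcal F$ splits. The indicator of $a$ gives (4).

*The small block.* Let $\mathbb K$ be the field with $2^{\lceil\log k\rceil}$ elements, and let $\alpha_1,\dots,\alpha_k\in\mathbb K$ be distinct. Let $E$ be the $\mathbb F_2$-space of polynomials in $\mathbb K[Z]$ of degree at most $u$ whose coefficient of $Z^u$ lies in $\mathbb F_2$. For $a\in U$, put

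$$v_a=\prod_{i=1}^k(Z-\alpha_i)^{a_i}\in E .$$

Let $\mathcal L$ consist of the functions $a\mapsto\Lambda(v_a)$, where $\Lambda:E\to\mathbb F_2$ is linear. Its dimension is at most $u\lceil\log k\rceil+1\le c_k2^{b/(k-1)}$, for a constant $c_k$. It contains the constants because every $v_a$ is monic of degree $u$.

Fix $a$, and let $E_i$ be the subspace of multiples of $(Z-\alpha_i)^{a_i}$ in $E$. Comparing degrees gives $\bigcap_iE_i=\{0,v_a\}$. By duality, every functional that vanishes on $v_a$ is a sum of functionals $\Lambda_i$, with $\Lambda_i$ vanishing on $E_i$. Since $v_{a'}\in E_i$ whenever $a'_i\ge a_i$, the space $\mathcal L$ splits.

Finally, $v_a$ is not a multiple of $(Z-\alpha_i)^{a_i+1}$. Some functional therefore equals $1$ on $v_a$ and vanishes on all such multiples. This gives (4).

**Claim 19.** *A tensor product of $j$ blocks splits, as a space of functions on $U^j$.*

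By induction, it suffices to treat $C=B\otimes C'$, where $B$ is a block and $C'$ splits. For $t=(a,c)\in U\times U^{j-1}$,

$$C_t=B_a\otimes C'+1\otimes C'_c .$$

If $(a',c')\succeq_i(a,c)$, then $a'_i\ge a_i$. Hence $B_{a,i}\otimes C'\subseteq C_{t,i}$, and the first summand lies in $\sum_iC_{t,i}$.

For the second summand, it is enough to consider $1\otimes\psi$ with $\psi\in C'_{c,i}$. Take $\beta$ from (4) and write

$$1\otimes\psi=(1+\beta)\otimes\psi+\beta\otimes\psi .$$

The first term lies in $B_a\otimes C'$. The second vanishes at every $(a',c')\succeq_i(a,c)$: either $a'_i>a_i$ and $\beta(a')=0$, or $c'\succeq_ic$ and $\psi(c')=0$. It therefore lies in $C_{t,i}$. This proves Claim 19.

Identify $U$ with $\mathbb F_2^b$, and hence $U^b$ with $S$. For large $b$ we have $\rho\le b$. For each $J\subseteq[b]$ of size $\rho$, let $C^J$ be the tensor product that has $\mathcal F$ in the positions of $J$ and $\mathcal L$ in the other positions. Put

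$$C=\sum_JC^J .$$

A monomial of degree at most $\rho$ depends on at most $\rho$ of the $b$ positions. So $\mathcal P\subseteq C$.

The space $C$ splits. Indeed, suppose $\psi=\sum_J\psi_J$ vanishes at $t$, where $\psi_J\in C^J$. Then $\psi=\sum_J(\psi_J+\psi_J(t)1)$. Each term lies in $C^J$ and vanishes at $t$, so Claim 19 applies to it.

Since $\rho=O(\log^2b)$ and $\Delta=2^{b^2}$,

$$\dim C\le b^\rho\,2^{b\rho}\big(c_k2^{b/(k-1)}\big)^b=\Delta^{1/(k-1)}\,2^{O_k(b\log^2b)}=\Delta^{1/(k-1)+o(1)}.\qquad\square$$

## 9. Future work

1. *The exact exponent.* For real-valued functions, the worst-case exponent of $H$ lies between $\lceil d/2\rceil-1$ and $d$. Our covers cannot give more, since checking all edges at a constant number of random vertices tests them with $O(\Delta)$ queries.

2. *Small dimensions.* The linear entropy bound fails for $d\ge5$. What is the largest dimension in which it holds for every known distribution?

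3. *Separating entropy from correlation.* Theorem 1 multiplies $H$ by a power of $1+I$. For fixed $d$ and $\varepsilon$, do $O(H+(1+I)^{O(d)})$ queries suffice?

4. *The Boolean cube.* Is there a known distribution on $\{0,1\}^d$ that forces adaptive testers to make $2^{d^{\Omega(1)}}$ queries at constant distance?

## References

[1] N. Ailon, B. Chazelle, Information theory in property testing and monotonicity testing in higher dimension, Inform. Comput. 204 (2006) 1704–1717.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares, On sparse spanners of weighted graphs, Discrete Comput. Geom. 9 (1993) 81–100.

[3] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer, Making the long code shorter, Proc. FOCS (2012).

[4] P. Berman, S. Raskhodnikova, G. Yaroslavtsev, $L_p$-testing, Proc. STOC (2014).

[5] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, D. Zuckerman, Optimal testing of Reed–Muller codes, Proc. FOCS (2010); arXiv:0910.0641.

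[6] D. Chakrabarty, K. Dixit, M. Jha, C. Seshadhri, Property testing on product distributions: Optimal testers for bounded derivative properties, Proc. SODA (2015); arXiv:1404.0718.

[7] D. Chakrabarty, C. Seshadhri, An optimal lower bound for monotonicity testing over hypergrids, arXiv:1304.5264 (2013).

[8] H. Chandramouleeswaran, I. Newman, T. Pelleg, N. Varma, Testing forbidden order-pattern properties on hypergrids, arXiv:2510.22845 (2025).

[9] B. Chazelle, Lower bounds for orthogonal range searching: I. The reporting case, J. ACM 37 (1990) 200–212.

[10] F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, M. Viswanathan, Spot-checkers, Proc. STOC (1998) 259–268.

[11] H. Faure, Discrépance de suites associées à un système de numération (en dimension $s$), Acta Arith. 41 (1982) 337–351.

[12] C. Fefferman, E. M. Stein, Some maximal inequalities, Amer. J. Math. 93 (1971) 107–115.

[13] E. Fischer, On the strength of comparisons in property testing, Inform. Comput. 189 (2004) 107–116.

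[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, Monotonicity testing over general poset domains, Proc. STOC (2002) 474–483.

[15] S. Halevy, E. Kushilevitz, Distribution-free property testing, SIAM J. Comput. 37 (2007) 1107–1138.

[16] B. Jessen, J. Marcinkiewicz, A. Zygmund, Note on the differentiability of multiple integrals, Fund. Math. 25 (1935) 217–234.

[17] Y. Yoshida, Testing monotonicity of real-valued functions on DAGs, arXiv:2602.15341 (2026).
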